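# THE PRICE OF RESTARTS AND GRIDS: OPTIMAL DELAY AND ALLOCATION FOR AUDITED RISK ALARMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomised audits can reveal that a deployed early-stopping rule disagrees too often with its full-budget reference. A recent likelihood-ratio alarm controls the probability of ever raising a false alarm under arbitrary within-target drift, but its delay bound carries grid and restart penalties. We determine how much of these penalties is unavoidable. For silent shifts, we find the minimax delay up to a constant number of audits, uniformly in the audit rate, false-alarm level and range of change times. The optimal alarm knows neither the pre-change nor the post-change risk. It chooses its restarts from the data and reuses the observations that caused a restart to centre its next bet. The cost of learning the alternative then splits into two iterated-logarithm terms, paid at different information rates. A lower bound shows that both are necessary. We also solve audit allocation to first order for arbitrary prefix spaces and unknown laws. One policy minimises a prescribed combination of delay, completion cost and delivered disagreement, while using a chosen default design with probability tending to one in normal operation.

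## 1 INTRODUCTION

A system that stops early does not learn whether finishing would have changed its answer. Anonymous (2027) recovers this feedback by completing randomly selected subjects and monitoring their disagreement losses. The alarm must have false-alarm probability at most $\delta$ over the whole deployment whenever conditional risk stays at or below a target $\alpha$.

Theorem 1 of that paper treats a mixture over $G$ alternatives $r_g$ and a fixed calendar of restarts. If risk rises to at least $r$ and the audit rate is at least $p$, the expected delay from the next restart, of weight $w'$, is at most

$$\frac{\log(G/(\delta w'))+\log(r_g/\alpha)}{p\,\{\mathrm{kl}(r,\alpha)-\mathrm{kl}(r,r_g)\}}, \tag{1}$$

provided the denominator is positive. The accompanying lower bound covers only a change at the first subject to a known risk. It therefore does not decide whether the restart and grid penalties are necessary. Optimal audit allocation is also left open.

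**Contributions.** **(1)** We determine the optimal delay to constant order. Let the risk move from $q\le\alpha$ to $r>\alpha$ at some time $s\le T$, and put $H=\log(pT)$ and $\beta=\log(1/\delta)$. The minimax expected number of audits until detection is

$$\Psi(H)=\frac{H+\frac12\log(1+H)}{\mathrm{kl}(r,q)}+\frac{\beta+\frac12\log\left(1+\frac{\beta}{1+H}\right)}{\mathrm{kl}(r,\alpha)}, \tag{2}$$

up to an additive constant that does not depend on $p$, $\delta$ or $T$ (Proposition 1, Corollary 1).

**(2)** We attain (2) without knowing $q$ or $r$. The guarantee covers every $r\in(\alpha,1)$, predictable audit rates, and arbitrary post-change drift above $r$ (Theorem 1).

**(3)** When prefixes are informative, we identify the first-order optimal audit allocation and learn it during deployment. The objective may charge for delay, audits and delivered disagreements (Proposition 2, Theorem 2).

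## 2 RELATED WORK

**Sequential change detection.** Classical theory constrains the mean time to a false alarm (Page, 1954; Lorden, 1971; Lai, 1998). Shin et al. (2024) develop nonparametric detectors, and Ram & Ramdas (2026) obtain first-order optimality for bounded means. Under deployment-wide control, Liu et al. (2026) show that delay of order $\log(s/\delta)/\mathrm{KL}(Q\|P)$ is unavoidable for a change from $P$ to $Q$. Saha & Ramdas (2026) attain this first-order rate for composite i.i.d. nulls under regularity conditions. Dubey & Huo (2026) bound late-change delay for an anytime-valid risk monitor. Our null permits history-dependent drift, and our bounds for silent shifts differ only by a constant.

**Learning the alternative.** Pollak (1978) identifies the $\frac12\log\log(1/\delta)$ cost of an unknown alternative in open-ended testing. Formula (2) has that form at $H=0$. We use the universal portfolio bound of Cover & Ordentlich (1996) and adapt the estimator-based redundancy argument of Rissanen (1984). The additional question here is how the learning cost divides between finding a change and confirming a violation.

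**Selective observation.** Buying more observations when evidence rises is established practice (Banerjee & Veeravalli, 2013). Cao (2026) studies the same conditional-risk null under finite-window false-alarm control, including screening before verification and allocation across types with specified risks. Both Cao (2026) and Wu (2027) use history-dependent nulls in lower bounds. Max–min designs go back to Chernoff (1959), and Zhou et al. (2026) optimise labelling designs for sequential tests. Our allocation result uses augmented inverse-propensity weighting (Zrnić & Candès, 2024), sliding-window estimation (Xie et al., 2023), and the duality between optimal bets and information projections (Grünwald et al., 2024; Larsson et al., 2025). It treats an unknown change time, unknown laws on both sides of the change, and deployment-wide error control together.

## 3 PROBLEM SETUP AND DELAY

**Setup.** Subject $i$ has a pre-audit record, or *prefix*, $X_i$ in a standard Borel space $\mathcal X$, and a disagreement loss $L_i\in\{0,1\}$. Prefixes that describe natural completions have $L_i=0$ under every law considered. Let $\mathcal F_{i-1}$ be the observed history, including past randomisation, and let $R_i=\mathbb E[L_i\mid\mathcal F_{i-1}]$.

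From $\mathcal F_{i-1}$, a policy chooses a *design* $\pi_i:\mathcal X\to[0,1]$. It draws $B_i\sim\mathrm{Bernoulli}(\pi_i(X_i))$, independently of $L_i$ given $(\mathcal F_{i-1},X_i)$, and observes $Z_i=(X_i,B_i,B_iL_i)$. Constant designs $\pi_i\equiv\bar p_i$ give the selection scheme behind (1). As in Anonymous (2027, Proposition 2), our lower bounds assume that completion supplies no information beyond the loss.

**Validity and delay.** Fix $\alpha\in(0,1)$ and $\delta\in(0,1/2]$. A policy with alarm time $\tau$ is *valid* if $\Pr(\tau<\infty)\le\delta$ under every process satisfying

$$H_0:\ R_i\le\alpha\quad\text{for every }i.$$

The conditional law of a subject may otherwise depend on the history in any way. For a change at $s$, write

$$D_s=\mathbb E[\tau-s+1\mid\tau\ge s].$$

This is at least $\mathbb E[(\tau-s)^+]$. We write $\mathrm{kl}$ for Bernoulli relative entropy, and abbreviate $I=\mathrm{kl}(r,\alpha)$ and $J=\mathrm{kl}(r,q)$. For $q\le\alpha<r$, we have $0<I\le J$.

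## 4 OPTIMAL MONITORING AND ALLOCATION

### 4.1 DETECTION DELAY TO CONSTANT ORDER

Consider a *silent shift*. Every subject stops early, and the prefixes are i.i.d. and independent of the losses. The losses are independent, with mean $q$ before $s$ and mean $r$ from $s$ onwards.

**Proposition 1 (Lower bound for an unknown time and risk).** *Fix $0<q\le\alpha<r_0<r_1<1$. There is a constant $C=C(\alpha,q,r_0,r_1)$ with the following property. For every $p\in(0,1]$, $\delta\le1/2$ and integer $T\ge1/p$, every valid policy with $\pi_i\le p$ satisfies*

$$\Big\langle I\,\big\{pD_s-\Psi(\log(pT))\big\}\Big\rangle\ge-C,$$

*where $\langle\cdot\rangle$ averages over silent shifts with $s$ uniform on $\{1,\dots,T\}$ and $r$ uniform on $[r_0,r_1]$.*

The policy may know $q$ and $T$. The null used in the proof runs at risk $q$ until the losses resemble a change by chance, and then moves to risk $\alpha$. Evidence against this null accrues at rate $J$ before the switch and at rate $I$ afterwards.

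**An alarm with data-driven restarts.** Let $Y_1,Y_2,\dots$ be the selected losses and $\bar Y_k$ the mean of the first $k$. For a binary string $y$ of length $m$, set

$$S_{r,a}(y)=\sum_{u=1}^m\left[y_u\log\frac ra+(1-y_u)\log\frac{1-r}{1-a}\right],\qquad \Phi_a(y)=\int_0^1\prod_{u=1}^m\Big(1-\lambda+\frac{\lambda y_u}{a}\Big)\,\nu(d\lambda),$$

where $\nu$ is the $\mathrm{Beta}(\frac12,\frac12)$ law. A *schedule* is a nondecreasing function $h$ on $[0,\infty)$ such that

$$h(0)=0,\qquad h(x')-h(x)\le3\log\frac{1+x'}{1+x}\quad(x'\ge x),\qquad\sum_{k\ge1}e^{-h(k)}\le2. \tag{3}$$

Two examples, the second for $pT\ge1$, are

$$h_\infty(x)=\log(1+x)+2\log\big(1+\log(1+x)\big),$$
$$h_T(x)=\min\big\{2\log(1+x),\ \log(pT)+2\log\big(1+x/(pT)\big)\big\}.$$

Use the baseline $a_k=\min\{\alpha,\bar Y_k+k^{-1/3}\}$. Call audit $k$ a *restart* if

$$\max_{1\le m\le k}\log\Phi_{a_k}(Y_{k-m+1},\dots,Y_k)\ge h(k).$$

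At a restart, put $\Lambda=1+h(k)$. For $l\ge1$, let $x_l$ be the mean of the last $\lceil\Lambda/l\rceil$ selected losses, padded with zeros if necessary. Define probability densities on $\mathbb R$ by

$$\omega_{x,\Lambda}(\rho)=\frac{\sqrt\Lambda}{2(1+\sqrt\Lambda\,|\rho-x|)^2},\qquad \mu_k=\sum_{l\ge1}\frac{\omega_{x_l,\Lambda}}{l(l+1)}.$$

Let $k_j$ be the $j$-th restart, and let $y$ contain the losses selected after it, through subject $t$. Set

$$M_t^{(j)}=\int e^{S_{\rho,\alpha}(y)}\mu_{k_j}(\rho)\,d\rho,\qquad M_t=\sum_{j\ge1}\frac{M_t^{(j)}}{j(j+1)},\qquad\tau=\inf\{t:M_t\ge1/\delta\}.$$

Here $S_{\rho,\alpha}$ is read as zero for $\rho\notin(\alpha,1)$, and $M^{(j)}$ equals one until its restart occurs.

**Theorem 1 (Optimal disagreement alarm).** *Use predictable constant designs $\bar p_i$ and any schedule $h$.*

*(i) Under $H_0$, $M_t$ is a nonnegative supermartingale with $M_0=1$. Hence $\Pr(\tau<\infty)\le\delta$.*

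*(ii) Let $0<q\le\alpha<r<1$. On $\{\tau\ge i\}$, suppose that $R_i=q$ for $i<s$, and that $R_i\ge r$ and $\bar p_i\ge p>0$ for $i\ge s$. Then, for any $N\ge\mathbb E\sum_{i<s}B_i$,*

$$D_s\le\frac{\Psi(h(N))+C}{p}.$$

*The constant depends only on $(\alpha,q,r)$ and is bounded for $r$ in compact subsets of $(\alpha,1)$.*

*(iii) If the baseline is instead fixed at $a_k=q$, then (i) still holds, and (ii) holds under arbitrary pre-change drift with $R_i\le q$.*

Part (iii) with $q=\alpha$ requires only that the target was met before the change. Averaging the capitals of the two versions gives both guarantees with a larger constant.

**Corollary 1 (Minimax delay).** *In the setting of Proposition 1,*

$$\left|\ \inf_{\text{valid policies with }\pi_i\le p}\ \ \sup_{s\le T,\ r\in[r_0,r_1]}\big\{pD_s-\Psi(\log(pT))\big\}\right|\le C(\alpha,q,r_0,r_1).$$

*The upper bound is attained, simultaneously for all $q$, by uniform auditing at rate $p$ with schedule $h_T$.*

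The horizon $T$ tunes only the delay; validity remains deployment-wide. Not knowing $q$ costs a bounded number of audits. Not knowing $r$ costs the two logarithmic terms in (2), and the second is bounded whenever $\beta=O(H)$.

### 4.2 PREFIX-ADAPTIVE AUDIT ALLOCATION

Now let subjects be independent, with law $P$ before $s$ and law $Q$ afterwards. Call a law *safe* if its risk is at most $\alpha$. Assume only that $P$ is safe and $Q$ is not.

Let $\Pi$ be a countable family of permitted designs with values in $[p_{\min},1]$, where $p_{\min}>0$. For example, $\Pi$ may consist of the rational step functions that meet a calibrated cost ceiling. Fix a default design $\pi^0\in\Pi$.

An audit incurs a cost and also replaces the proposed output. We therefore charge

$$1+c_1(X_i)B_i+c_2(1-B_i)L_i$$

per subject, for a known bounded measurable $c_1\ge0$ and a known constant $c_2\ge0$. Let $c(\pi)\in[1,\bar c]$ be its mean under $Q$ and design $\pi$, where $\bar c=1+\sup c_1+c_2$. The expected post-change charge is

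$$\mathcal C_s=\mathbb E\Big[\sum_{i=s}^\tau c(\pi_i)\ \Big|\ \tau\ge s\Big].$$

It equals $D_s$ when $c_1=c_2=0$.

Write $P^\pi$ for the law of $Z$ under $(P,\pi)$, and $r_P(x)=P(L=1\mid X=x)$. The chain rule gives

$$\mathrm{KL}(Q^\pi\|P^\pi)=\mathrm{KL}(Q_X\|P_X)+\mathbb E_Q\big[\pi(X)\,\mathrm{kl}(r_Q(X),r_P(X))\big]. \tag{4}$$

Define

$$J_\Pi=\sup_{\pi\in\Pi}\frac{\mathrm{KL}(Q^\pi\|P^\pi)}{c(\pi)},\qquad I_\Pi=\sup_{\pi\in\Pi}\ \inf_{P'\text{ safe}}\frac{\mathrm{KL}(Q^\pi\|P'^\pi)}{c(\pi)},\qquad d(s)=\frac{\log s}{J_\Pi}+\frac{\beta}{I_\Pi}.$$

Then $0<I_\Pi<\infty$ and $I_\Pi\le J_\Pi\le\infty$ (App. A.3). We set $1/\infty=0$.

**Proposition 2 (Lower bound for every allocation).** *Fix $P$, $Q$, $\Pi$, the charges and $\varepsilon>0$. If $T/\delta$ is sufficiently large, every valid policy with designs in $\Pi$ has*

$$\mathcal C_s\ge d(T)-\varepsilon\log(T/\delta)$$

*for all but at most $\varepsilon T$ change times $s\le T$.*

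**Theorem 2 (Learning the optimal allocation).** *Algorithm 1, which does not depend on $P$, $Q$ or $s$, has the following properties.*

*(i) It is valid.*

*(ii) For every safe $P$ and unsafe $Q$, $\ \mathcal C_s\le d(s)+o(\log(s/\delta))$ as $s/\delta\to\infty$, at any relative rate of $s$ and $1/\delta$.*

*(iii) For fixed $\delta$ and i.i.d. subjects from any safe law, its design rule satisfies $\Pr(\pi_t\ne\pi^0)\to0$.*

### 4.3 THE ALLOCATION PROCEDURE

A *screen* is a pair $(\pi,\phi)$, where $\pi\in\Pi$ and $\phi$ is a rational-valued simple function over a fixed countable algebra generating the $\sigma$-field of $Z$. A *bet* is a pair $(\pi,g)$ from the countable family in Lemma 3. Every bet is bounded and satisfies $\mathbb E_{P'^\pi}e^g\le1$ for all safe $P'$. List the screens and the bets in two sequences starting with $(\pi^0,0)$. Repeat that entry as needed so that the $k$-th function has absolute value at most $\log k$.

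Every mean needed below has the form $\mathbb E\,u(X,L)$ for a known bounded $u$, obtained by averaging over the candidate design's coin. We estimate it by averaging the conditionally unbiased terms

$$u(X_i,0)+\frac{B_iL_i}{\pi_i(X_i)}\{u(X_i,1)-u(X_i,0)\}. \tag{5}$$

Put $k_t=\lceil(\log(t/\delta))^{1/10}\rceil$ and $n_t=k_t^{11}$. The *score* of a pair $(\pi,\psi)$ is its estimated mean of $\psi$ divided by its estimated mean charge, the latter clipped to $[1,\bar c]$. Both estimates use the last $k_t^5$ subjects. Scores are zero if fewer subjects are available.

**Algorithm 1** Screening and confirmation. For $t=1,2,\dots$:

1. *Flag* $t$ if $\sum_{u\le i<v}\phi_i(Z_i)\ge\log(t/n_t)$ for some $\max(1,t-n_t)\le u\le v\le t$. Empty sums count, so every $t\le n_t$ is flagged.
2. If $t$ is flagged, set $\phi_t=0$ and let $(\pi_t,g_t)$ be the highest-scoring of the first $k_t$ bets.
3. Otherwise set $g_t=0$. Call one of the first $k_t$ screens *eligible* if its mean of $e^\phi$, estimated from the first $\lfloor t/2\rfloor$ subjects, is at most $1-1/k_t$. Let $(\pi_t,\phi_t)$ be the highest-scoring eligible screen if one has score above $1/k_t$, and $(\pi^0,0)$ if none does.
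4. Observe $Z_t$. With $t_j$ the $j$-th flagged time, raise the alarm if

$$\frac12\sum_{j\ge1}\frac{\exp\sum_{t_j\le i\le t}g_i(Z_i)}{j(j+1)}+\frac12\sum_{u,j\ge1}\frac{2^{-j}}{u(u+1)}\prod_{u\le i\le t}\left[1+2^{-j}\Big(\frac{B_iL_i}{\pi_i(X_i)}-\alpha\Big)\right]\ge\frac1\delta. \tag{6}$$

The second sum controls the expected delay on the rare histories where estimation fails.

## 5 EXAMPLES

**Late changes.** The restart weights in (1) sum to at most one. For fixed $p$ and $\delta$, that bound plus the restart wait is therefore at least $(1-o(1))\log T/(pI)$ for some $s\le T$. Corollary 1 reduces the leading term by a factor of at least $J/I$.

The synthetic studies of Anonymous (2027) use $q=0.02$ and $\alpha=0.05$. There $J/I\approx4.1$ at $r=0.1$. At $r=0.06$, where the default grid gives no delay bound, $J/I\approx27$.

**The two phases can need different designs.** Take $\alpha=0.05$, $c_1=c_2=0$, and two equally likely prefix types whose risks change from $(0.02,0.02)$ to $(0.09,0.02)$. The designs $(1-\varepsilon,\varepsilon)$ and $(\frac12,\frac12)$ have the same audit rate. For small $\varepsilon$, the first detects the change almost twice as fast. Its confirmation rate is at most $\frac\varepsilon2\mathrm{kl}(0.02,0.01)$, because the risks $(0.09,0.01)$ are safe. The uniform design confirms at rate at least $\frac12\mathrm{kl}(0.055,0.05)$. Among these two designs, the optimal policy screens with the first and confirms with the second.

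## 6 DISCUSSION

A fixed restart calendar spends error probability even when the losses give no sign of a change. Data-driven restarts conserve that probability, and the observations that trigger them also locate the alternative. Proposition 1 shows that, for silent shifts, only a bounded number of further audits can be saved.

**Guarantee scope.** Both alarms are valid under arbitrary within-target drift. Assumptions on the pre-change law affect only their speed. Neither alarm assesses the quality of the full-budget reference.

**Limitations.** We report no experiments. The constant in Theorem 1 is not optimised, is not uniform as $r\downarrow\alpha$ or $q\downarrow0$, and may offset the gain in short deployments. Constant-order optimality uses a known range of change times; $h_\infty$ removes this requirement at the price of about $2\log\log(ps)/J$ further audits. Theorem 2 is first-order and pointwise in $(P,Q)$, and its enumeration is not designed for computational efficiency.

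## A PROOFS

The constant $C$ may change from line to line. It never depends on $p$, $\delta$, $s$, $T$ or $h$. "Wald's identity" means optional stopping for a compensated sum, at a time of finite mean, when the increments have uniformly bounded conditional absolute means.

### A.1 The constant-order upper bound

**Lemma 1 (Mixture bounds).** *Let $y$ be a binary string of length $m$.*

*(a) For $0<a\le r<1$,*

$$\log\Phi_a(y)\ge S_{r,a}(y)-\tfrac12\log(1+m)-\log2.$$

*Moreover, $\Phi_a(y)$ is nondecreasing in $y$ and nonincreasing in $a$, and $\log\Phi_a\le\log\Phi_{a'}+m(a'-a)^+/a$.*

*(b) For $r\in(\alpha,1)$, $x\in\mathbb R$ and $\Lambda\ge1$,*

$$\log\int_\alpha^1e^{S_{\rho,\alpha}(y)}\omega_{x,\Lambda}(\rho)\,d\rho\ge S_{r,\alpha}(y)-\tfrac12\log(1+m/\Lambda)-2\log(1+\sqrt\Lambda|x-r|)-C(\alpha,r).$$

*Proof.* (a) For two assets and any $m$ nonnegative return vectors, the $\mathrm{Beta}(\frac12,\frac12)$ mixture earns at least $1/(2\sqrt{m+1})$ times the wealth of every constant rebalanced portfolio (Cover & Ordentlich, 1996, Theorem 2). Apply this to returns $(1,y_u/a)$ and $\lambda=(r-a)/(1-a)$. The remaining claims hold factor by factor.

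(b) Put $\varepsilon=\min(r-\alpha,1-r)/(2\sqrt{\Lambda+m})$. On $[r-\varepsilon,r+\varepsilon]$, the density is at least $\sqrt\Lambda/\{8(1+\sqrt\Lambda|x-r|)^2\}$, and $|\partial_\rho^2S_{\rho,\alpha}|\le Cm$. The linear Taylor term averages to zero on this interval, so the average of $S_{\rho,\alpha}$ is at least $S_{r,\alpha}-Cm\varepsilon^2\ge S_{r,\alpha}-C$. Jensen's inequality bounds the integral of $e^{S_{\rho,\alpha}}$ over the interval below by $2\varepsilon e^{S_{r,\alpha}-C}$. Multiply by the density bound. □

**Proof of Theorem 1.** For $\rho\in(\alpha,1)$, a selected subject's factor has conditional mean $R_i\rho/\alpha+(1-R_i)(1-\rho)/(1-\alpha)$, which is at most one under $H_0$. Each prior is fixed before the losses on which it bets. Thus every $M^{(j)}$ is a nonnegative supermartingale starting at one. Ville's inequality gives (i), for any baseline.

For (ii), modifying the process after $\tau$ does not change $\tau$. After $\tau$, we may therefore make no selections before $s$, and use risk $r$ and rate $p$ from $s$ onwards. The post-change assumptions then hold for every $i\ge s$.

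*Step 1: the pre-change history.* Let $\kappa$ be the number of selections before $s$, and let $V$ be the number of restarts among them. Put $H=h(\kappa)$ and $e_0=(\bar Y_\kappa-q)^+$, with $e_0=0$ if $\kappa=0$. We claim that

$$\mathbb EV\le C,\qquad\mathbb E[(1+H)e_0]\le C. \tag{7}$$

The pre-change selected losses form an initial segment of an i.i.d. $\mathrm{Bernoulli}(q)$ sequence, so it suffices to work with that sequence. Hoeffding's inequality gives $\Pr(a_k<q)\le e^{-2k^{1/3}}$. If $a_k\ge q$, then $\Phi_{a_k}\le\Phi_q$. For fixed $k$, $\Phi_q(Y_{k-m+1},\dots,Y_k)$ is a mean-one martingale in $m$. Hence $k$ is a restart with probability at most $e^{-2k^{1/3}}+e^{-h(k)}$. Summing proves the first claim.

For the second, $(1+H)e_0\le\sup_k(1+3\log(1+k))|\bar Y_k-q|$. This supremum has a finite fourth moment, because $\mathbb E|\bar Y_k-q|^4\le Ck^{-2}$.

In case (iii), couple the pre-change selected losses below an i.i.d. $\mathrm{Bernoulli}(q)$ sequence. Monotonicity of $\Phi_q$ gives $\mathbb EV\le2$. Set $e_0=0$. The remaining steps apply to both cases.

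*Step 2: the first post-change restart.* Write $\mathbb E'$ for expectation given $\mathcal F_{s-1}$. Let $y^n$ be the first $n$ post-change selected losses. Given the history through the preceding post-change selection, or given $\mathcal F_{s-1}$ when $n=1$, the $n$-th has conditional mean $\rho_n\ge r$. Let $n_1\ge1$ be the first $n$ for which $\kappa+n$ is a restart.

Since $a_k\le\alpha$, Lemma 1(a) and (3) show that $n_1>n$ implies

$$S_{r,\alpha}(y^n)\le H+\tfrac72\log(1+n)+\log2.$$

The left side has bounded increments with conditional means at least $I$. By Azuma's inequality, this event has conditional probability at most $e^{-n/C}$ once $n\ge C(1+H)$. Therefore

$$\mathbb E'n_1^2\le C(1+H)^2. \tag{8}$$

For $n\ge1$, we have

$$(a_{\kappa+n}-q)^+\le e_0+\frac n{1+\kappa}+(1+\kappa)^{-1/3},\qquad h(\kappa+n)\le H+\frac{3n}{1+\kappa}.$$

Apply Lemma 1(a) at $n_1-1$ and add the final bounded increment. This gives

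$$S_{r,q}(y^{n_1})\le U:=H+\tfrac12\log n_1+C\big\{1+n_1e_0+n_1^2(1+\kappa)^{-1/3}\big\},$$

also when $n_1=1$. Take $C$ large enough that $U\ge\Lambda:=1+h(\kappa+n_1)$.

Fix an integer $l\ge2\log(1/q)$ and let $G=\{n_1<\Lambda/l\}$. On $G$, we have $S_{r,q}(y^{n_1})\le n_1\log(1/q)\le\Lambda/2$. Thus, on every path,

$$S_{r,q}(y^{n_1})\le U-\tfrac\Lambda2\mathbf 1_G.$$

Define

$$\Delta=\sum_{n\le n_1}(\rho_n-r)\ge0,\qquad b=\log\frac{r(1-q)}{q(1-r)}>0,\qquad\Xi=b\Delta+\tfrac\Lambda2\mathbf 1_G.$$

Wald's identity gives $\mathbb E'S_{r,q}(y^{n_1})=J\,\mathbb E'n_1+b\,\mathbb E'\Delta$. Using (8), Jensen's inequality and $(1+H)^2\le C(1+\kappa)^{1/3}$, we obtain

$$J\,\mathbb E'n_1+\mathbb E'\Xi\le H+\tfrac12\log(1+H)+C\{1+(1+H)e_0\}. \tag{9}$$

The term $\Xi$ measures time saved by excess drift or by a very early restart. These are also the two causes of a badly centred prior, and the next step offsets one effect against the other.

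*Step 3: the centre of the prior.* Let $W=\max_{n\le n_1}|\sum_{u\le n}(Y_{\kappa+u}-\rho_u)|$. Doob's inequality gives $\mathbb E'W^2\le\mathbb E'n_1\le C(1+H)$. Outside $G$, the window defining $x_l$ is entirely post-change, so $|x_l-r|\le l(2W+\Delta)/\Lambda$. Consequently,

$$\sqrt\Lambda\,|x_l-r|\le\frac{2lW}{\sqrt{1+H}}+C\Xi.$$

For $u,v\ge0$ and $\varepsilon\in(0,1]$, we have $\log(1+u+v)\le u+\varepsilon v+\log(1/\varepsilon)$. A sufficiently small fixed $\varepsilon$ yields

$$4\,\mathbb E'\log(1+\sqrt\Lambda|x_l-r|)\le C+\frac IJ\,\mathbb E'\Xi. \tag{10}$$

*Step 4: confirmation.* This restart has index $V+1$. Let $n_2$ be the number of further selections until its weighted capital reaches $1/\delta$. The alarm occurs within $n_1+n_2$ post-change selections.

Keep only term $l$ of the prior. Apply Lemma 1(b) one selection before $n_2\wedge n$, add the final bounded increment, and use $\Lambda\ge1+H$. By Wald's identity and Jensen's inequality, $z=\mathbb E'(n_2\wedge n)$ satisfies

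$$Iz\le\beta+\Gamma+\tfrac12\log\Big(1+\frac z{1+H}\Big),\qquad\Gamma=C+2\log(V+2)+2\,\mathbb E'\log(1+\sqrt\Lambda|x_l-r|).$$

Since $\frac12\log(1+z)\le Iz/2+C$, we first get $z\le C(1+\beta+\Gamma)$. Substitute this into the logarithm, use $\log(1+\Gamma)\le\Gamma$, and let $n\to\infty$:

$$I\,\mathbb E'n_2\le\beta+\tfrac12\log\Big(1+\frac\beta{1+H}\Big)+2\Gamma+C.$$

When this is combined with (9) and (10), the terms in $\Xi$ cancel:

$$\mathbb E'(n_1+n_2)\le\Psi(H)+C\{1+V+(1+H)e_0\}. \tag{11}$$

*Step 5: averaging.* Uniformly in $\beta$, $|\Psi'|\le C$, and $\Psi'(x)\ge0$ for $x\ge J/(2I)$. Hence

$$\Psi(x')\le\Psi(x)+C+C(x'-x)^+\qquad(x,x'\ge0). \tag{12}$$

By (3), $\Psi(H)\le\Psi(h(N))+C+C\kappa/(1+N)$. All the random remainders are nonnegative and have bounded means, by (7) and $\mathbb E\kappa\le N$. Part (i) gives $\Pr(\tau\ge s)\ge1/2$, so conditioning on this event at most doubles those means. Finally,

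$$pD_s\le\mathbb E\Big[\sum_{i=s}^\tau\bar p_i\ \Big|\ \tau\ge s\Big]=\mathbb E\Big[\sum_{i=s}^\tau B_i\ \Big|\ \tau\ge s\Big]\le\Psi(h(N))+C.$$

Every constant above is locally bounded in $r\in(\alpha,1)$. □

### A.2 The constant-order lower bound

The next lemma serves both lower bounds. Let $\Pr_s$ be the law with $P$ before $s$ and $Q$ afterwards, and let $\mathbb E_s$ be its expectation **conditional on $\tau\ge s$**. Let $\Pr_\infty$ be the i.i.d. law $P$.

**Lemma 2 (A switching null).** *Fix a valid policy, a safe law $P$, and a safe law $P_\pi$ for each design. Let $\sigma_1\le\sigma_2\le\cdots$ be stopping times with $\Pr_\infty(\sigma_k<\infty)\le2e^{-k}$. Under $P^{(k)}$, draw subject $i$ from $P$ if $i\le\sigma_k$, and from $P_{\pi_i}$ otherwise. Put $\bar P=\sum_{k\ge1}2^{-k}P^{(k)}$, so that $\bar P(\tau<\infty)\le\delta$.*

*Suppose $0<I_*\le J_*<\infty$ and, for every design used,*

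$$\mathrm{KL}(Q^\pi\|P^\pi)\le J_*c(\pi),\qquad\mathrm{KL}(Q^\pi\|P_\pi^\pi)\le I_*c(\pi).$$

*For a change time with $\mathcal C_s<\infty$, define*

$$K=\min\{k:\sigma_k\ge s\},\qquad\ell_i=\log\frac{dQ^{\pi_i}}{dP^{\pi_i}}(Z_i),\qquad A_s=\mathbb E_s\sum_{i=s}^{\sigma_K\wedge\tau}\ell_i.$$

*Then $\mathbb E_sK\le4$. For every $\mathcal F_\tau$-measurable $\gamma\ge0$ with $\mathbb E_s|\log\gamma|<\infty$,*

$$\mathbb E_{\bar P}[\gamma;\ s\le\tau<\infty]\ge\frac1{32}\exp\big\{\mathbb E_s\log\gamma-I_*\mathcal C_s-(1-I_*/J_*)A_s\big\}.$$

*Validity is needed only under $\Pr_\infty$ and the laws $P^{(k)}$.*

*Proof.* Both $K$ and $\{\tau\ge s\}$ are $\mathcal F_{s-1}$-measurable, and $\Pr_s(\tau\ge s)\ge1/2$. Thus $\mathbb E_sK\le1+4\sum_{k\ge1}e^{-k}<4$.

On $\{K=k,\ s\le\tau<\infty\}$, the stopped log-likelihood ratio of $\Pr_s$ to $P^{(k)}$ is

$$\mathcal L=\sum_{i=s}^{\sigma_K\wedge\tau}\ell_i+\sum_{\sigma_K<i\le\tau}\log\frac{dQ^{\pi_i}}{dP_{\pi_i}^{\pi_i}}(Z_i).$$

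Let $z$ be the expected charge through $\sigma_K\wedge\tau$. Wald's identity gives $A_s\le J_*z$ and

$$\mathbb E_s\mathcal L\le A_s+I_*(\mathcal C_s-z)\le I_*\mathcal C_s+(1-I_*/J_*)A_s.$$

Restrict component $k$ of $\bar P$ to $\{K=k\}$ and change measure. This bounds the required expectation below by $\frac12\mathbb E_s[\gamma\,2^{-K}e^{-\mathcal L}]$. Apply Jensen's inequality. □

**Proof of Proposition 1.** Put $H=\log(pT)$ and $\Lambda=1+H+\beta$. We may assume $\langle IpD_s\rangle\le\langle I\Psi(H)\rangle$, since otherwise there is nothing to prove. In particular,

$$\langle pD_s\rangle\le C\Lambda. \tag{13}$$

*Step 1: uniform selection.* Select every subject with probability $p$, and pass a selected loss to the given policy with probability $\pi_i(X_i)/p$. This reproduces its observations. Below, $B_i$ and the history refer to this larger experiment. Every null we construct has conditional risk $q$ or $\alpha$. By the tower property, it also satisfies $H_0$ for the policy's smaller history, so its alarm probability is at most $\delta$.

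*Step 2: one null for all alternatives.* Let $\sigma_k$ be the first $t$ such that, for some $u\le\min(t,T)$, the selected losses in $[u,t]$ have $\log\Phi_q>H+k$. It suffices to consider selected starts $u\le T$ and the start $u=T$. Ville's inequality therefore gives

$$\Pr_\infty(\sigma_k<\infty)\le(pT+1)e^{-H-k}\le2e^{-k}.$$

Use Lemma 2 with $c\equiv1$, $J_*=pJ$, $I_*=pI$, and $\mathrm{Bernoulli}(\alpha)$ losses after the switch. The resulting $\bar P$ depends on neither $s$ nor $r$.

Let $n_1$ count selections in $[s,\sigma_K\wedge\tau]$. Wald's identity, Lemma 1(a) and the bounded last increment give

$$A_s=J\,\mathbb E_sn_1\le H+\tfrac12\log(1+\mathbb E_sn_1)+C.$$

It follows that $\mathbb E_sn_1\le C(1+H)$, and hence

$$A_s\le H+\tfrac12\log(1+H)+C. \tag{14}$$

*Step 3: locating the change.* For each $r$, let $S_t=\sum_{i\le t}\ell_i$. For $s\le\tau<\infty$, set

$$\gamma_s^r=\frac{e^{-S_{s-1}}}{\sum_{u\le\tau}e^{-S_{u-1}}}.$$

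These weights sum to one over $s\le\tau$. Continue the stream beyond $\tau$. Then

$$\frac1{\gamma_s^r}\le\sum_{u\le s}\exp\Big(\sum_{u\le i<s}\ell_i\Big)+\sum_{u\ge s}\exp\Big(-\sum_{s\le i<u}\ell_i\Big).$$

Group the terms by the gaps between selections. Under $\Pr_s$, each sum is bounded by a series $\sum_{j\ge0}G_je^{V_j}$. Here $G_j$ is geometric with mean $1/p$ and independent of $V_j$, and

$$\mathbb Ee^{V_j/2}=\varrho^j,\qquad\varrho=\sqrt{qr}+\sqrt{(1-q)(1-r)}<1.$$

By subadditivity, the square root of each series has mean at most $p^{-1/2}/(1-\varrho)$. Conditioning on $\tau\ge s$ and applying Jensen's inequality gives

$$\mathbb E_s\log\gamma_s^r\ge\log p-C. \tag{15}$$

*Step 4: locating the risk.* Put $w=\lceil q\Lambda/(2p)\rceil$. Let $x$ be $(pw)^{-1}\sum_{\tau-w<i\le\tau}B_iL_i$, clipped to $[0,1]$, with nonpositive indices omitted. This estimator depends on neither $s$ nor $r$.

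Let $W=\max_{s\le t\le\tau}|\sum_{i=s}^t(B_iL_i-pr)|$. Doob's inequality gives $\mathbb E_sW^2\le4pD_s$. If $\tau\ge s+w$, then $|x-r|\le2W/(pw)$. Thus

$$\mathbb E_s\log(1+\sqrt\Lambda|x-r|)\le C\sqrt{pD_s/\Lambda}+2\log(1+\sqrt\Lambda)\,\Pr\nolimits_s(s\le\tau<s+w).$$

Under $\Pr_\infty$, the likelihood ratio of $w$ subjects has second moment at most $e^{pw/q}$. Also, $\sum_s\Pr_\infty(s\le\tau<s+w)\le w\delta$. Cauchy–Schwarz yields

$$\big\langle\Pr\nolimits_s(s\le\tau<s+w)\big\rangle\le\sqrt{e^{pw/q}\,w\delta/T}\le C\sqrt\Lambda\,e^{-\Lambda/4},$$

because $pw\le q\Lambda/2+1$ and $w\delta/T=pw\,e^{1-\Lambda}$. Together with (13), this proves

$$\big\langle\mathbb E_s\log\omega_{x,\Lambda}(r)\big\rangle\ge\tfrac12\log\Lambda-C. \tag{16}$$

*Step 5: sharing the false-alarm budget.* On every path with $\tau<\infty$,

$$\sum_{s\le\tau\wedge T}\int_{r_0}^{r_1}\gamma_s^r\,\omega_{x,\Lambda}(r)\,dr\le1.$$

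Apply Lemma 2 with $\gamma=\gamma_s^r\omega_{x,\Lambda}(r)$, then sum over $s$ and integrate over $r$. By Jensen's inequality,

$$\delta\ge\frac{T(r_1-r_0)}{32}\exp\big\langle\mathbb E_s\log\gamma-pID_s-(1-I/J)A_s\big\rangle.$$

Substituting (14)–(16) gives

$$\langle pID_s\rangle\ge\beta+H+\tfrac12\log\Lambda-\langle1-I/J\rangle\big\{H+\tfrac12\log(1+H)\big\}-C=\langle I\Psi(H)\rangle-C.\qquad\square$$

**Proof of Corollary 1.** The lower bound follows from Proposition 1, since $I\ge\mathrm{kl}(r_0,\alpha)>0$. For the upper bound, apply Theorem 1 with $N=pT$. Then use $h_T(pT)\le\log(pT)+2\log2$ and (12). □

### A.3 Audit allocation

The following lemma is an explicit instance of the duality credited in §2. We prove it because we need both an actual safe law and a countable family of bounded bets.

**Lemma 3 (Optimal bets for one design).** *For each design $\pi\ge p_{\min}$, there is a countable family of bounded functions $g$ with $\mathbb E_{P'^\pi}e^g\le1$ for all safe $P'$, and with the following property. For every unsafe $Q$, some safe law $P_\pi$ satisfies*

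$$\sup_g\mathbb E_{Q^\pi}g=\mathrm{KL}(Q^\pi\|P_\pi^\pi)=\inf_{P'\text{ safe}}\mathrm{KL}(Q^\pi\|P'^\pi).$$

*Proof.* Consider

$$e_{\eta,f}=1+\eta\Big(f(X)+\frac{B\,(L-f(X))}{\pi(X)}-\alpha\Big),\qquad0<\eta<1/\alpha,\quad0\le f\le1.$$

Its mean is at most one under every safe law. It is nonnegative exactly when $f\le\pi(1-\eta\alpha)/(\eta(1-\pi))$, with the cap read as infinite where $\pi=1$. Take the family $g=\log(1-\zeta+\zeta e_{\eta,f})$, where $\eta$ and $\zeta\in(0,1)$ are rational. Let $f$ range over the rational simple functions with values in $[0,1]$ on a countable generating algebra, truncated at the cap.

The Donsker–Varadhan inequality gives $\mathbb E_{Q^\pi}g\le\mathrm{KL}(Q^\pi\|P'^\pi)$ for every safe $P'$. It remains to construct $P_\pi$ and approach its divergence.

Write $r=r_Q(x)$ and $\pi=\pi(x)$. If $\pi r=1$ almost surely under $Q_X$, take $P_\pi=Q_X\otimes\mathrm{Bernoulli}(\alpha)$. Its divergence is $\log(1/\alpha)$, approached by $f=0$, $\eta\uparrow1/\alpha$ and $\zeta\uparrow1$.

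Otherwise, for $\eta\in[0,1/\alpha)$, put $v(t)=1+\eta(t-\alpha)$. Let $t_\eta(x)$ be the smallest root in $[0,r]$ of

$$\pi(r-t)v(t)=\eta t(1-t). \tag{17}$$

A root exists by the signs at the endpoints. With $v_0=1-\eta\alpha$ and $b=\eta(1-\pi r)+\pi v_0>0$, it is

$$t_\eta=\frac{2\pi rv_0}{b+\sqrt{b^2-4\eta(1-\pi)\pi rv_0}}.$$

Thus $\psi(\eta)=\mathbb E_Q[(t_\eta-\alpha)/v(t_\eta)]$ is continuous, and $\psi(0)>0$. The integrand is at most one. As $\eta\uparrow1/\alpha$, both $t_\eta$ and $v(t_\eta)$ tend to zero on $\{\pi r<1\}$, so Fatou's lemma gives $\psi(\eta)\to-\infty$. Choose $\eta$ with $\psi(\eta)=0$, and write $t=t_\eta$.

Give $P_\pi$ the prefix law $Q_X(dx)/v(t(x))$ and conditional risk $t(x)$. Its mass is $1-\eta\psi(\eta)=1$ and its risk is $\alpha$. It respects natural completions because $t\le r$.

By (17), $e_{\eta,t}$ takes the values

$$v(t),\qquad v(t)\frac rt,\qquad v(t)\frac{1-r}{1-t}$$

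on unaudited subjects, audited failures and audited non-failures, respectively, wherever the denominators are positive. Hence $e_{\eta,t}=dQ^\pi/dP_\pi^\pi$ almost surely under $Q^\pi$.

The third value is nonnegative when $t<1$. If $t=1$, then $r=1$, and minimality of the root gives $\pi v(u)>\eta u$ for $u<1$. The third value is then $v(1)-\eta/\pi\ge0$. So $t$ obeys the cap.

Approximate $(\eta,t)$ within the countable family. For fixed $\zeta$, bounded convergence gives $\sup_g\mathbb E_{Q^\pi}g\ge\log\zeta+\mathrm{KL}(Q^\pi\|P_\pi^\pi)$. Let $\zeta\uparrow1$. □

Every bet is at most $\log(1+1/(\alpha p_{\min}))$, so $I_\Pi<\infty$. By (4) and data processing, $I_\Pi\ge p_{\min}\mathrm{kl}(\mathbb E_QL,\alpha)/\bar c>0$. Since $P$ is safe, $I_\Pi\le J_\Pi$.

**Proof of Proposition 2.** Take $P_\pi$ from Lemma 3, and put $\Lambda=\log(T/\delta)$. If $J_\Pi=\infty$, use the null that switches from $P$ to $P_{\pi_i}$ at $s$. For $\mathcal C_s<\infty$, change of measure, Jensen's inequality and Wald's identity give $\delta\ge\frac12e^{-I_\Pi\mathcal C_s}$. This proves the claim in that case.

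Suppose $J_\Pi<\infty$. By (4), $\mathrm{KL}(Q\|P)<\infty$. Data processing for the convex function $u\mapsto u(\log u-x)^+$ gives, uniformly in $\pi$,

$$\mathbb E_{Q^\pi}\Big(\log\frac{dQ^\pi}{dP^\pi}-x\Big)^+\le\xi(x):=\mathbb E_Q\Big(\log\frac{dQ}{dP}-x\Big)^+,$$

and $\xi(x)\to0$ as $x\to\infty$.

Let $\sigma_k$ be the first $t$ with $\sum_{i=u}^t\ell_i>\log T+k$ for some $u\le\min(t,T)$. Ville's inequality gives $\Pr_\infty(\sigma_k<\infty)\le e^{-k}$. For $x\ge0$, the last increment in $A_s$ is at most $x+\sum_{i=s}^\tau(\ell_i-x)^+$. Hence

$$A_s\le\log T+4+x+\xi(x)\mathcal C_s.$$

Apply Lemma 2 with $(I_*,J_*)=(I_\Pi,J_\Pi)$ and $\gamma_s=1/\{(\tau-s+1)(\tau-s+2)\}$. These weights sum to at most one over $s\le\tau$, and $\mathbb E_s\log\gamma_s\ge-2\log(1+\mathcal C_s)$. Note also that $d(T)\le\Lambda/I_\Pi$ and

$$I_\Pi d(T)+(1-I_\Pi/J_\Pi)\log T=\Lambda.$$

Summing the lemma's bound over the $s\le T$ with $\mathcal C_s<d(T)-\varepsilon\Lambda$ shows that their number is at most

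$$32T\exp\big\{-\varepsilon I_\Pi\Lambda+4+x+\xi(x)\Lambda/I_\Pi+2\log(1+\Lambda/I_\Pi)\big\}.$$

Choose $x$ with $\xi(x)\le\varepsilon I_\Pi^2/2$, and then take $\Lambda$ large. □

**Proof of Theorem 2.** Flags, designs and bets are predictable. Under $H_0$, each factor in (6) is nonnegative with conditional mean at most one. Ville's inequality proves (i). For the remaining claims, let the design rule continue after an alarm.

*Step 1: estimation.* Suppose the window at $t$ has a single subject law, and write $k=k_t$. The terms (5) used for scores are bounded by $C(1+\log k)$. Estimating numerator and denominator within $1/\{k(1+\log k)\}$ estimates the score within $1/k$. Azuma's inequality over $k^5$ subjects and a union bound give

$$\Pr(\text{some score at }t\text{ has error above }1/k_t)\le Ce^{-k_t/C}. \tag{18}$$

An unflagged time has $t>k_t^{11}$, so $t/k_t^4\ge\sqrt t$. The terms used for eligibility are bounded by $Ck_t$. If $t>n_t$ and the first $\lfloor t/2\rfloor$ subjects have law $P$, it follows that

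$$\Pr(\text{some eligibility estimate at }t\text{ has error above }1/k_t)\le\varepsilon_t:=2te^{-\sqrt t/C}. \tag{19}$$

*Step 2: normal operation.* Call a screen *sound* if $\mathbb E_{P^\pi}e^\phi\le1$. Under $\Pr_\infty$, an unsound screen is used at $t$ with probability at most $\varepsilon_t$. Replace unsound increments by zero. This replacement is predictable and makes the exponentiated partial sums supermartingales. Ville's inequality, applied at each of at most $n_t$ starts, gives

$$\Pr\nolimits_\infty(t\text{ is flagged})\le\frac{n_t^2}t+\sum_{\max(1,t-n_t)\le i<t}\varepsilon_i. \tag{20}$$

This also holds trivially for $t\le n_t$. A sound screen has nonpositive mean by Jensen's inequality. Thus (18)–(20) prove (iii).

Put $\Lambda=\log(s/\delta)$. Summing (20), the expected number of flags before $s$ is at most $n_s^2(1+\log s)+Cn_s=O(\Lambda^4)$. With probability tending to one, there are at most $\Lambda^5$.

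*Step 3: a good post-change event.* Fix finite $0<J'<J_\Pi$ and $0<I'<I_\Pi$. The Donsker–Varadhan formula, simple-function approximation and subtraction of a rational constant give a screen $(\pi,\phi^*)$ with

$$\mathbb E_{P^\pi}e^{\phi^*}<1,\qquad\mathbb E_{Q^\pi}\phi^*>J'c(\pi).$$

Lemma 3 gives a bet whose true score exceeds $I'$.

Let $n=\lceil2\Lambda(1/I'+1/J')\rceil$, $k=k_s$ and $s_1=s+(k+1)^5=s+o(\Lambda)$. For large $\Lambda$ and $s\le t<s+n$, we have $k_t\in\{k,k+1\}$ and $n_t\ge2n$. If also $t>n_t$, then $t/2<t-n<s$, so eligibility uses only pre-change subjects.

By (18) and (19), the following holds with probability tending to one, at every $t\in[s_1,s+n)$:

$$\mathbb E[\phi_t(Z_t)\mid\mathcal F_{t-1}]\ge J'c(\pi_t)\ \text{ if }t\text{ is unflagged},\qquad\mathbb E[g_t(Z_t)\mid\mathcal F_{t-1}]\ge I'c(\pi_t)\ \text{ if }t\text{ is flagged}.$$

Indeed, both comparison items are eventually among the first $k$, and $\phi^*$ is eligible with estimated score above $1/k_t$. Maximising estimated scores loses at most $2/k$ in true score.

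The increments $\phi_t(Z_t)$ and $g_t(Z_t)$ are bounded by $\log(k+1)$. By the maximal Azuma inequality, their compensated partial sums from $s_1$ stay within $\Lambda^{3/4}$ on this interval, with probability tending to one. Let $\mathcal G\in\mathcal F_{s+n-1}$ be the intersection of these events and the flag-count event in Step 2.

*Step 4: the charge.* Work on $\mathcal G\cap\{\tau\ge s\}$. At the last unflagged time $t\in[s_1,s+n)$, if there is one, the flag rule gives

$$\sum_{s_1\le i<t}\phi_i(Z_i)<\log t\le\log s+o(\Lambda).$$

Since $\phi_i=0$ at flagged times, the sum of $c(\pi_i)$ over unflagged times in this interval is at most $\log s/J'+o(\Lambda)$.

The first flagged time at or after $s_1$ has index $j=O(\Lambda^5)$, and $g_i=0$ at unflagged times. For $t<\tau$, (6) therefore gives

$$\sum_{s_1\le i\le t}g_i(Z_i)\le\log\frac{2j(j+1)}\delta=\beta+o(\Lambda).$$

So the sum of $c(\pi_i)$ over flagged times in $[s_1,\tau\wedge(s+n-1)]$ is at most $\beta/I'+o(\Lambda)$. Including the subjects before $s_1$,

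$$\sum_{i=s}^{\tau\wedge(s+n-1)}c(\pi_i)\le\frac{\log s}{J'}+\frac\beta{I'}+o(\Lambda)<n.$$

Each term is at least one, so $\tau<s+n$ on this event.

*Step 5: the exceptional event.* Use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. Under $Q$ and every design, the log factor with index $j$ in the second sum of (6) has conditional mean at least

$$2^{-j}(\mathbb E_QL-\alpha)-4^{-j}/p_{\min}^2.$$

This is positive for a large fixed $j$. Apply Wald's identity, with truncation, to the component started at $u=s+n$. From every history, its expected time to force an alarm is $O(\Lambda)$.

Since $\Pr_s(\mathcal G^c)\to0$ and $\Pr_s(\tau\ge s)\ge1/2$, the event $\mathcal G^c$ contributes $o(\Lambda)$ to $\mathcal C_s$. Therefore $\mathcal C_s\le\log s/J'+\beta/I'+o(\Lambda)$. Letting $J'\uparrow J_\Pi$ and $I'\uparrow I_\Pi$ proves (ii). □
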